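\documentclass[10pt,technote,onecolumn]{IEEEtran}

\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\w{{\mbox{\boldmath $w$}}}
\def\W{{\mathcal W}}

\begin{document}
\title{A Converse for Huffman-Like Algorithms with Scale-Invariant Combining Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Huffman-like algorithm merges the two smallest weights using a combining
rule $F$ in place of addition.  Parker, Knuth, and others gave sufficient
conditions for such an algorithm to be optimal.  Here necessary and
sufficient conditions are given for symmetric, nondecreasing,
scale-invariant rules, the objective being to minimize or to maximize the
weight of the root.  The algorithm is optimal on all inputs if and only if it
is optimal on inputs of at most six weights, and five do not suffice in
general.  If $K=F(1,1)>1$ (otherwise the code is unary), optimality forces $F$
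to be a multiple of a power mean on all pairs of ratio at most $K$.  Such
multiples are the rules of Baer's two-parameter redundancy framework, with
the parameter range extended.  For minimization with $K>1$, the optimal rules
are described explicitly; they include an infinite-dimensional family outside
the classes of Parker and Knuth.  Without scale invariance, no bounded number
of weights decides optimality.  Finally, under growth and nondegeneracy
assumptions, an additive penalty can be minimized by greedy merging in some
priority order only if it is linear or exponential in codeword length.
\end{abstract}

\section{Introduction}

Let $n$ symbols have positive weights $w_1\le w_2\le\cdots\le w_n$, which may
be probabilities or unnormalized counts.  A binary prefix code meeting the
Kraft inequality with equality is a full binary tree with these weights at its
leaves, the depth $l_i$ of leaf $i$ being the length of its codeword.
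Huffman's algorithm~\cite{Huff} minimizes $\sum_i w_il_i$ by repeatedly
replacing the two smallest weights with their sum.

Other problems are solved by replacing the sum with another rule $F(x,y)$.
The rule $\lambda(x+y)$ optimizes Campbell's exponential
penalty~\cite{Camp,HKT,Park,Humb}, and a rule built on the maximum minimizes
weighted tree height~\cite{Golu}.  This raises the question of which rules
work.  Parker~\cite{Park} described a problem by a combining rule and a tree
cost, and proved optimality for classes of quasilinear rules
$\phi^{-1}(\lambda\phi(x)+\lambda\phi(y))$.  Knuth~\cite{Knut} gave axioms
under which the weight of the root is minimized; see also \cite{ChTh}.
Parker's quasilinear rules satisfy, and Knuth's axioms include, the {\it
medial law}
\begin{equation}
F(F(x,y),F(u,v))=F(F(x,u),F(y,v)). \label{medial}
\end{equation}
The more recent axioms of D'Angelo and Kozen~\cite{DAKo} similarly require
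that trees be compared through their codeword lengths alone.  All of these
conditions are sufficient ones, and we know of no earlier converse.

Baer~\cite{Baer} placed the problems of Huffman, Campbell, Nath~\cite{Nath},
and Drmota and Szpankowski~\cite{DrSz} in one family with two scalar
parameters.  He asked whether this family, with its trivial extensions,
exhausts the nontrivial problems of Parker's framework.  We answer the
question when the tree cost is the weight of the root and the rule is
symmetric, nondecreasing, and scale invariant.  Scale invariance ensures that
counts and probabilities give the same code.  No algebraic law, smoothness, or
strict monotonicity is assumed.

The answer has two parts.  Let $K=F(1,1)$, and exclude the case $K\le1$, in
which the code is unary.  On pairs of weights within a factor $K$ of each
other, optimality alone forces the rule into the two-parameter family
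(Theorem~\ref{rigid}).  On more distant pairs it does not, and for
minimization we determine exactly what freedom remains (Theorem~\ref{list}).
The link between the two parts is a finite test: a scale-invariant rule that is
optimal for up to six weights is optimal for any number (Theorem~\ref{six}).

Section~\ref{back} gives definitions and reviews the two-parameter family.
Sections~\ref{nec}, \ref{suff}, and~\ref{min} prove the three theorems just
mentioned.  Section~\ref{noscale} shows that both the local structure and the
finite test are lost without scale invariance.  Section~\ref{add} gives a
companion converse that starts from an additive penalty rather than from a
rule, and Section~\ref{conclusion} notes what remains open.

\section{Background: Combining rules and power rules}
\label{back}

A {\it rule} on a totally ordered set $\W$ is a symmetric function
$F:\W\times\W\to\W$ that is nondecreasing in each argument.  A {\it tree} on
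the input $\w=(w_1,\ldots,w_n)$ is a full binary tree whose leaves carry these
weights in any order.  Each internal node carries $F$ of the weights of its
children, and the {\it weight} of the tree is that of its root.  {\it The
algorithm} merges the two lightest items until one item is left.  Ties can
affect the tree but not the successive lists of weights, so the final weight
$H_F(\w)$, or simply $H(\w)$, is well defined.

We treat minimization and maximization of tree weight together, writing
$\preceq$ for $\le$ in the first problem and for $\ge$ in the second.  The
algorithm merges the lightest items in both.  With the problem fixed, $F$ is
{\it $n$-optimal} if, for every input $\w$ of at most $n$ weights, $H(\w)\preceq
t$ for the weight $t$ of every tree on $\w$.  It is {\it optimal} if this holds
for all $n$.  By induction, $F$ is $n$-optimal if and only if each such input
with two or more weights has an optimal tree in which two lightest leaves are
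siblings.

A rule on $(0,\infty)$ is {\it scale invariant} if $F(tx,ty)=tF(x,y)$ for all
$t>0$.  It is then continuous, because $F(x,y)\le F(tx,y)\le tF(x,y)$ for
$t\ge1$.  With $K=F(1,1)$,
\begin{equation}
K\min(x,y)\le F(x,y)\le K\max(x,y). \label{sandwich}
\end{equation}
If $K\le1$, a newly merged item is always a lightest item, and the algorithm
gives the unary code when ties favor that item.  If $K>1$, call two weights
{\it near} when the larger is at most $K$ times the smaller.  By
(\ref{sandwich}), $F(x,y)\ge\max(x,y)$ for near pairs.

Let $M_s(x,y)=((x^s+y^s)/2)^{1/s}$ be the power mean, with $M_0=\sqrt{xy}$,
$M_{+\infty}=\max$, and $M_{-\infty}=\min$.  A {\it power rule} is a rule
$L=KM_s$ with $K>1$ and $s\in[-\infty,+\infty]$.  Put
$\lambda=K^s/2\in[0,+\infty]$.  Under $L$, a tree has weight
\begin{equation}
\Bigl(\sum_i 2^{-l_i}\bigl(K^{l_i}w_i\bigr)^s\Bigr)^{1/s}
=\Bigl(\sum_i w_i^s\lambda^{l_i}\Bigr)^{1/s}, \label{power}
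\end{equation}
the left side being read as a limit for $s=0,\pm\infty$.  This depends only on
the codeword lengths, so $L$ is medial.

Suppose that a lighter leaf is strictly shallower than a strictly heavier one,
and exchange them.  For finite $s$, this strictly lowers (\ref{power}) if
$\lambda>1$, strictly raises it if $\lambda<1$, and preserves it if
$\lambda=1$.  For infinite $s$ the same holds weakly.  Call $L$ {\it admissible}
if $\lambda\ge1$ in the minimization problem, or if $\lambda\le1$ in the
maximization problem.  For such a rule, the two lightest leaves can be moved
to a deepest pair of siblings at no loss.  This gives the known fact that {\it
admissible power rules are optimal}.

Baer's $d$-average $b$-redundancy of a code for probabilities $w_i$ equals
$d^{-1}\log_2\sum_i w_i^s2^{dl_i}$, where $s=(1+b+d)/(1+b)$, plus a term that
does not depend on the code.  When $b$, $d$, and $b+d$ exceed $-1$ and
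$d\ne0$, minimizing it is the problem above for the admissible power rule with
$\lambda=2^d$.  Campbell's problem has $s=1$, Nath's has $K=2$, and maximal
$b$-redundancy has $s=+\infty$ and $K=2^{1+b}$.  The remaining power rules
extend the range of the two parameters.  For $\lambda=1$ the root weight is
constant; the classical linear penalty, which belongs to this case, is
covered in Section~\ref{add}.

\section{Necessity of power rules on near pairs}
\label{nec}

Optimality is a system of inequalities, so it need not be expected to determine
a rule.  It does so on near pairs because an input of four weights and an input
of six give the same inequality in opposite directions.

\begin{theorem}
\label{rigid}
A $6$-optimal scale-invariant rule with $K>1$ agrees on all near pairs with
an admissible power rule.
\end{theorem}

\begin{IEEEproof}
Write $x\circ y=F(x,y)/K$, a value between $x$ and $y$.  If
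$w_1\le w_2\le w_3\le w_4\le Kw_1$, then $F(w_1,w_2)\ge w_4$, so
$H(\w)=K^2\,(w_1\circ w_2)\circ(w_3\circ w_4)$.  Comparing this with another
pairing of the input $(a,a,b,c)$ gives
\begin{equation}
a\circ(b\circ c)\preceq(a\circ b)\circ(a\circ c) \label{convex}
\end{equation}
whenever $a,b,c$ are pairwise near and $a$ is the least or the greatest of
them.

Let $a\le b$ be near, and put $z=a\circ b$.  The same comparison for
$(a,z,z,b)$ gives $(a\circ z)\circ(z\circ b)\preceq z$.  On the input
$(a,a,b,b,Ka,Kb)$, the algorithm merges equal weights until $K^2a$ and $K^2b$
remain, and ends with $K^3z$.  Another tree on this input has weight
$$F\bigl(F(Ka,F(a,b)),\,F(F(a,b),Kb)\bigr)=K^3\,(a\circ z)\circ(z\circ b).$$
This gives the opposite inequality.  Hence, for all near $a$ and $b$,
\begin{equation}
(a\circ z)\circ(z\circ b)=z,\qquad\mbox{where } z=a\circ b. \label{balance}
\end{equation}

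Equation (\ref{balance}) is Aumann's balancing property, which characterizes
quasiarithmetic means among analytic means~\cite{Auma}; see \cite{Kiss} for
later work.  Here (\ref{convex}) takes the place of analyticity.  Steps 1--5
deduce from (\ref{convex}) and (\ref{balance}) that $\circ$ is a power mean on
near pairs.  The reflected mean $1/(x^{-1}\circ y^{-1})$ also satisfies
(\ref{balance}), and satisfies (\ref{convex}) with its direction reversed.
Reflection takes $M_s$ to $M_{-s}$, so in these steps we may take $\preceq$ to
be $\le$.

{\it Step 1: The extreme cases.}  The function $(1\circ t)/t=t^{-1}\circ1$ is
nonincreasing, so the $t\in[1,K]$ with $1\circ t=t$ form an interval
$[1,\rho]$.  Suppose $1<\rho<K$, and take $\rho<t\le\min(K,\rho^2)$.  Then
$u\circ t=t$ for all $u\in[\rho,t]$.  Both $z=1\circ t$ and $1\circ z$ lie in
$[\rho,t]$, so (\ref{balance}) gives $z=t$, a contradiction.  Thus either
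$\rho=1$ or $\circ$ is the maximum on all near pairs.  This argument used only
(\ref{balance}), so by reflection it applies to the minimum too.  We may
therefore assume that
\begin{equation}
a<a\circ b<b\qquad\mbox{for all near } a<b. \label{strict}
\end{equation}

{\it Step 2: Strict monotonicity.}  Fix $a$, and let $J$ be $[a,Ka]$ or
$[a/K,a]$.  Suppose $a\circ b=a\circ c$ with $b<c$ in $J$, and take the least
such $b$ for this $c$.  If $b$ is not the left endpoint of $J$, then by
(\ref{strict}) and continuity there is a $b'<b$ in $J$ with $b<b'\circ c\le c$.
Since $a\circ b'<a\circ c$, (\ref{convex}) and (\ref{strict}) give
$$a\circ c=a\circ(b'\circ c)\le(a\circ b')\circ(a\circ c)<a\circ c.$$
So $b$ is the left endpoint.  For $J=[a,Ka]$ this contradicts (\ref{strict}).
For $J=[a/K,a]$ it gives $c\le a\circ c=a/\sigma$, where
$\sigma=1/(K^{-1}\circ1)\in(1,K)$.  Thus $y\mapsto a\circ y$ is strictly
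increasing on $[a/\sigma,Ka]$, and $\circ$ is strictly increasing in each
argument on $[1,\sigma]^2$.

{\it Step 3: A coordinate in which the mean is arithmetic.}  We use the dyadic
construction familiar from Acz\'el's theorem on medial means~\cite{Acze}.  Put
$\gamma(0)=1$ and $\gamma(1)=\sigma$, and define $\gamma$ on the dyadic
rationals of $[0,1]$ by
$$\gamma\bigl((2j+1)2^{-k-1}\bigr)=\gamma\bigl(j2^{-k}\bigr)\circ
\gamma\bigl((j+1)2^{-k}\bigr).$$
By (\ref{strict}), $\gamma$ is strictly increasing.  The largest ratio $r_k$ of
consecutive values at stage $k$ satisfies $r_{k+1}\le g(r_k)$, where
$g(r)=\max(1\circ r,\,r/(1\circ r))$.  The function $g$ is continuous, and
$g(r)<r$ on $(1,K]$, so $r_k\to1$.  Hence $\gamma$ extends to a homeomorphism
of $[0,1]$ onto $[1,\sigma]$.  Put $p*q=\gamma^{-1}(\gamma(p)\circ\gamma(q))$,
and call the pair $(p,q)$ {\it exact} if $p*q=(p+q)/2$.

First, $(p-h,p+h)$ is exact whenever $h=2^{-k}$ and $p\in(0,1)$ is a multiple
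of $h$.  For odd multiples this is the definition of $\gamma$.  For even
multiples, $(p-2h,p+2h)$ is exact by induction on $k$, and (\ref{balance}) for
that pair is the assertion.

Next, fix the grid of multiples of $h$ in $[0,1]$.  Suppose that all its pairs
at distance $2\delta$ are exact, $\delta$ being a multiple of $h$.  Let
$a=p-2\delta$ and $b=p+2\delta$ be grid points.  If $a*b>p$, then $a*b'=p$ for
some $b'\in(p,b)$, and (\ref{balance}) and Step~2 give
$$p=(a*p)*(p*b')<(a*p)*(p*b)=(p-\delta)*(p+\delta)=p.$$
The case $a*b<p$ is excluded symmetrically.  Thus grid pairs at distance
$4\delta$ are exact.  By induction and continuity, every pair in $[0,1]$ whose
distance is a power of two is exact.

Now fix $a\in[0,\frac12]$, and let $e(t)=a*(a+t)-(a+t/2)$ for
$t\in[0,\frac12]$.  This vanishes at $0$ and at powers of two.  If $h$ is a
power of two and $e(t-h),e(t+h)\le0$, then (\ref{convex}) gives
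\begin{align*}
a*(a+t)&=a*\bigl((a+t-h)*(a+t+h)\bigr)\\
&\le\bigl(a*(a+t-h)\bigr)*\bigl(a*(a+t+h)\bigr)\\
&\le\Bigl(a+\frac{t-h}2\Bigr)*\Bigl(a+\frac{t+h}2\Bigr)=a+\frac t2.
\end{align*}
So $e(t)\le0$, and by Step~2 equality requires $e(t-h)=e(t+h)=0$.  Repeated
bisection of $[0,\frac12]$ shows that $e\le0$ at every dyadic point.  The
equality $e(h)=0$ then spreads to $2h,3h,\ldots$, so $e$ vanishes identically.
All pairs in $[0,\frac12]$ are therefore exact.

{\it Step 4: Identification of the coordinate.}  This is a local form of the
classical fact that homogeneous quasiarithmetic means are power
means~\cite{HLP}.  Let $\Phi(\xi)=\gamma^{-1}(\exp\xi)$ on $[0,2c]$, where
$2c=\ln\gamma(\frac12)$.  For $\tau\in[0,c]$, Step~3 and scale invariance show
that the map $\Phi(\xi)\mapsto\Phi(\xi+\tau)$, $\xi\in[0,c]$, preserves
midpoints.  It is continuous and increasing, so
$$\Phi(\xi+\tau)=\alpha(\tau)\Phi(\xi)+\beta(\tau)$$
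with $\alpha>0$.  Evaluation at two values of $\xi$ shows that $\alpha$ and
$\beta$ are continuous.  Integrating over $\tau$ gives
$\int_\xi^{\xi+c}\Phi=A\Phi(\xi)+B$ with $A>0$.  Thus $\Phi$ is differentiable
on $[0,c]$, and $A\Phi'=(\alpha(c)-1)\Phi+\beta(c)$.  Hence $\Phi$ is an affine
function of $\exp(s\xi)$ for some $s\ne0$, or of $\xi$, in which case we put
$s=0$.  By scale invariance, $\circ$ equals $M_s$ on all pairs of ratio at most
$\exp c$.

{\it Step 5: Extension to all near pairs.}  Let $\rho\in(1,K]$ be the largest
number such that $\circ$ equals $M_s$ on all pairs of ratio at most $\rho$, and
suppose $\rho<K$.  With $z=1\circ t$, each of the pairs $(1,z)$, $(z,t)$, and
$(1\circ z,z\circ t)$ has ratio less than $\rho$ when $t=\rho$, by
(\ref{strict}).  The same then holds for all slightly larger $t$.  For these
$t$, (\ref{balance}) reads $z^s=(1+2z^s+t^s)/4$, with logarithms in place of
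powers if $s=0$.  So $z=M_s(1,t)$, contrary to the choice of $\rho$.

{\it Step 6: Admissibility.}  We return to the original problem, knowing that
$F=KM_s$ on near pairs.  All merges below are of near pairs.  If $s$ is finite,
let $b=1\circ K\in(1,K)$.  On $(1,b,K)$ the algorithm gives $F(F(1,b),K)$, and
exchanging $b$ with $K$ gives $F(Kb,b)$.  By the exchange property of
(\ref{power}), optimality of the first tree forces admissibility.  If
$s=-\infty$, then $H(1,1,K)=K^2$ while $F(F(1,K),1)=K$, so the problem is not
minimization.  If $s=+\infty$, then $H(1,1,K,K,K)=K^3$ while
$F(F(F(1,K),K),F(1,K))=K^4$, so the problem is not maximization.
\end{IEEEproof}

In particular, if such a rule has $F(1,t)$ real-analytic for $t>1$, then it is
a power rule everywhere.

\section{Sufficiency of six weights}
\label{suff}

Theorem~\ref{rigid} says nothing about pairs that are not near, so the usual
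exchange argument is unavailable.  Instead we determine the form of a
smallest counterexample.  It has an optimal tree that pairs the four lightest
leaves wrongly and then grows two chains, which meet only at the root.  This
first step applies to every rule.

\begin{lemma}
\label{chains}
Let $F$ be an $(n-1)$-optimal rule, $n\ge4$, and let $H(\w)$ be nonoptimal for
$w_1\le\cdots\le w_n$.  Then there is a labeling $\{j,k\}=\{3,4\}$ such that
$$U=F(w_1,w_j)>w_k,\qquad V=F(w_2,w_k)>w_j,$$
and the following holds.  Define $x_i\le y_i$ and $t_i$ for $4\le i\le n$ by
$$\{x_4,y_4\}=\{U,V\},\qquad
\{x_{i+1},y_{i+1}\}=\{F(x_i,w_{i+1}),y_i\},\qquad t_i=F(x_i,y_i).$$
Then $w_{i+1}<y_i$ and $x_i<w_{i+2}$ whenever these weights exist,
$t_i=H(U,V,w_5,\ldots,w_i)$, and $t_n$ is the optimal weight for $\w$.
\end{lemma}

\begin{IEEEproof}
Call a pair of indices {\it good} if those leaves are siblings in some optimal
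tree.  By $(n-1)$-optimality, merging a good pair and then running the
algorithm, with any resolution of ties, gives an optimal tree.  So $\{1,2\}$ is
not good.  Also, the two lowest indices in any proper subtree of an optimal
tree form a good pair, since the subtree can be rebuilt by the algorithm.
Hence no such subtree contains both $1$ and $2$.

Let $\{p,q\}$ be good, and let $r<r'$ be the two lowest other indices.  The
merge that follows that of $p$ and $q$ shows the following.
\begin{itemize}
\item[($*$)] If $F(w_p,w_q)\le w_{r'}$, the two lowest of $p,q,r$ form a good
pair.  Otherwise $\{r,r'\}$ is good.
\end{itemize}
In particular, some good pair contains $1$.  Let $j\ge3$ be least with
$\{1,j\}$ good, and let $k$ be the least index outside $\{1,2,j\}$.  As
$\{1,2\}$ is not good, ($*$) shows that $U>w_k$ and that $\{2,k\}$ is good.  Let
$j'\le j$ be the least index outside $\{1,2,k\}$.  Applied to $\{2,k\}$, ($*$)
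shows that $V>w_{j'}$ and that $\{1,j'\}$ is good.  So $j'=j$, which forces
$\{j,k\}=\{3,4\}$.

Merge $1$ with $j$ and run the algorithm, which next merges $2$ with $k$.
Suppose that the items present are the leaves $i+1,\ldots,n$, where $i<n$, and
two merged items of weights $x_i$ and $y_i$.  No resolution of ties can join the
two merged items, since one contains $1$ and the other contains $2$.  Hence
$w_{i+1}<y_i$.  Nor can it join leaves $i+1$ and $i+2$: they would form a good
pair with $F(w_{i+1},w_{i+2})\ge V>w_2$, and ($*$) would make $\{1,2\}$ good.
Hence $x_i<w_{i+2}$.  The next merge therefore joins $x_i$ and $w_{i+1}$.  By
induction the run ends with $t_n$, and the same inequalities give the formula
for $t_i$.
\end{IEEEproof}

In the next three lemmas, $F$ is scale invariant and $K>1$.

\begin{lemma}
\label{nearchains}
In Lemma~\ref{chains}, $x_i$ and $y_i$ are near for $4\le i\le n$.  For $i<n$,
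$x_i$ and $w_{i+1}$ are near and $x_{i+1}=y_i$.
\end{lemma}

\begin{IEEEproof}
We show that $y_i\le Kx_i$ and, if $i<n$, that $y_i\le Kw_{i+1}$.  For $i=4$
this follows from $U\le Kw_j<KV$ and $V\le Kw_k<KU$.  If it holds for some
$i<n$, then $x_i$ and $w_{i+1}$ lie in $[y_i/K,y_i]$.  They are therefore near,
and $F(x_i,w_{i+1})\in[y_i,Ky_i]$.  Thus $x_{i+1}=y_i$ and
$y_{i+1}\le Kx_{i+1}$.  If $i+1<n$, then also
$y_{i+1}\le K\max(x_i,w_{i+1})\le Kw_{i+2}$.
\end{IEEEproof}

For a sorted input, write $h_i=H(w_1,\ldots,w_i)$, and call an index $r\ge2$ a
{\it gap} if $w_r>Kh_{r-1}$.  The next lemma rests on an invariant that is
familiar, with $K=2$, for ordinary Huffman coding (e.g., \cite{Barb}).

\begin{lemma}
\label{gaps}
Let $r$ be the last gap, or $r=1$ if there is none.  If equal leaves are taken
in order of index, the algorithm first merges $w_1,\ldots,w_r$ into one item,
and all later merges are of near pairs.  Thus, if a rule $L$ agrees with $F$ on
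near pairs,
$$H(\w)=H_L(h_r,w_{r+1},\ldots,w_n).$$
\end{lemma}

\begin{IEEEproof}
Merging the lightest items $x\le y$ creates an item in $[Kx,Ky]$, while all
other items weigh at least $y$.  By induction, the least weight present never
decreases, and every merged item weighs at most $K$ times the least weight
present.

If $r$ is a gap, every merged item in the run on $w_1,\ldots,w_{r-1}$ thus weighs
at most $Kh_{r-1}<w_r$.  The run on $\w$ therefore begins with that run and then
merges its result with $w_r$.  Conversely, suppose a merge joins $x$ with
$y>Kx$.  All items other than $x$ then exceed $Kx$, so they are leaves.  Hence
$y=w_{r'}$ and $x=h_{r'-1}$ for some $r'$, and $r'$ is a gap.
\end{IEEEproof}

If consecutive input weights are near, then inductively $h_i\ge w_i$ and there
are no gaps.  On such inputs, every rule covered by Theorem~\ref{rigid} produces
exactly the codes of its power rule.

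\begin{lemma}
\label{abovemax}
If $F$ is $3$-optimal for minimization, then $F(x,y)\ge\max(x,y)$ for all $x$
and $y$.
\end{lemma}

\begin{IEEEproof}
Otherwise $F(x,1)<1$ for some $x$, and there is a least $a\in(0,1)$ with
$F(a,1)=1$.  Then $H(a,1,1)=K$, whereas $F(a,F(1,1))=KF(a/K,1)<K$.
\end{IEEEproof}

\begin{theorem}
\label{six}
For a scale-invariant rule with $K>1$, and for either problem, the following
are equivalent:
\begin{enumerate}
\item[(a)] The rule is optimal.
\item[(b)] It is $6$-optimal.
\item[(c)] It is $5$-optimal and agrees on near pairs with an admissible power
rule.
\end{enumerate}
A scale-invariant rule with $K\le1$ is optimal if and only if it is $3$-optimal.
\end{theorem}

\begin{IEEEproof}
If $K\le1$, a smallest counterexample with $n\ge4$ would have
$w_k<U\le w_j<V\le w_k$ by Lemma~\ref{chains}.  This proves the last statement.
For $K>1$, (a) implies (b), and (b) implies (c) by Theorem~\ref{rigid}.

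Assume (c), with power rule $L$.  Take a counterexample of least size $n\ge6$,
and use the notation of Lemma~\ref{chains}.  We claim that $Kh_i\ge t_i$ for
$4\le i<n$.  In the maximization problem $h_i\ge t_i$, because $t_i$ is the
weight of a tree on $w_1,\ldots,w_i$.  In the minimization problem, take the
algorithm's tree on $w_1,\ldots,w_i$ and delete leaves $1$ and $2$, each time
replacing the parent with the sibling.  By Lemma~\ref{abovemax}, the weight
does not increase.  Multiply all weights by $K$, and then lower the leaves
$Kw_j,Kw_k,Kw_5,\ldots,Kw_i$ to $U,V,w_5,\ldots,w_i$.  The resulting tree weighs
at most $Kh_i$.  By $(n-1)$-optimality, it weighs at least
$H(U,V,w_5,\ldots,w_i)=t_i$.  This proves the claim.

Lemmas~\ref{chains} and~\ref{nearchains} give $t_i\ge y_i>w_{i+1}$, so no gap
exceeds $4$.  Lemma~\ref{gaps} thus applies with the same $r\le4$ to $\w$ and to
its first $n-2$ weights:
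$$h_n=H_L(h_r,w_{r+1},\ldots,w_n),\qquad
h_{n-2}=H_L(h_r,w_{r+1},\ldots,w_{n-2}).$$
Consequently,
\begin{align*}
h_n&\preceq L\bigl(h_{n-2},L(w_{n-1},w_n)\bigr)
&&\mbox{($L$ is optimal)}\\
&\preceq L\bigl(L(x_{n-2},y_{n-2}),L(w_{n-1},w_n)\bigr)
&&\mbox{($h_{n-2}\preceq t_{n-2}$ and Lemma~\ref{nearchains})}\\
&=L\bigl(L(x_{n-2},w_{n-1}),L(y_{n-2},w_n)\bigr)
&&\mbox{($L$ is medial)}\\
&=t_n&&\mbox{(Lemma~\ref{nearchains}).}
\end{align*}
So $H(\w)=h_n$ is optimal, a contradiction.
\end{IEEEproof}

Six cannot be replaced with five in (b).  Consider minimization with
$$F(x,y)=4\min(x,y)+3\max(x,y)=\min(4x+3y,\,3x+4y).$$
The optimal weight is the least value of $\sum_ic_iw_i$ over trees in which the
two edges below each node are labeled $3$ and $4$, where $c_i$ is the product of
the labels above leaf $i$.  With at most five leaves, deeper leaves have larger
coefficients, as $4<9$, $16<27$, and $64<81$.  The deepest level consists of two
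siblings, or of four leaves with a common grandparent and coefficients
proportional to $16,12,12,9$.  In both cases two siblings have the two largest
coefficients, and they can be given the two smallest weights.  So $F$ is
$5$-optimal.  However, $H(1,1,2,2,7,14)=F(49,98)=490$, whereas
$$F\bigl(F(7,F(1,2)),\,F(F(1,2),14)\bigr)=F(58,82)=478.$$

\section{Minimization of root weight}
\label{min}

For minimization, the inequalities in Theorem~\ref{six}(c) reduce to two.

\begin{theorem}
\label{list}
A scale-invariant rule $F$ with $K>1$ is optimal for minimization if and only if
either $F=K\max$, or $F(x,y)=G(x^s,y^s)^{1/s}$ for some $s\in(0,\infty)$ and some
scale-invariant rule $G$ satisfying, for a constant $\lambda\ge1$:
\begin{enumerate}
\item[(i)] $G(x,y)=\lambda(x+y)$ for $x\le y\le2\lambda x$;
\item[(ii)] $G(x,y)-\lambda y$ is nondecreasing in $y$ on $[x,\infty)$;
\item[(iii)] $G(G(a,b),y)+y\le G(a,y)+G(b,y)$ whenever $G(a,b)\le y$.
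\end{enumerate}
\end{theorem}

\begin{IEEEproof}
{\it Necessity.}  By Theorem~\ref{rigid}, $F=KM_s$ on near pairs, with
$\lambda\ge1$ and hence $s>0$.  By Lemma~\ref{abovemax} and (\ref{sandwich}),
$F(x,y)\in[y,Ky]$ whenever $x\le y$.  If $s=+\infty$, then for $a\le b$,
$$KF(a,b)=H(a,b,b)\le F(a,Kb)=KF(a/K,b).$$
Iterating from $a=b$ gives $F=K\max$.

Let $s$ be finite.  The change of variable $x\mapsto x^s$ preserves optimality,
so we work with $G$ and now write $K=2\lambda$.  Condition (i) is
Theorem~\ref{rigid}.  Suppose $x\le b\le c<G(x,b)$.  On $(x,b,c,c)$, optimality
gives
\begin{equation}
G(G(x,b),G(c,c))\le G(G(x,c),G(b,c)). \label{slope}
\end{equation}
Here $b$ and $c$ are near, and the four inner values lie in $[c,Kc]$.  By (i),
(\ref{slope}) therefore says that $G(x,b)-\lambda b\le G(x,c)-\lambda c$.  So
$G(x,y)-\lambda y$ is nondecreasing on the largest interval $[x,y^*)$ on which
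$G(x,y)>y$.  On this interval $G(x,y)\ge\lambda(x+y)\ge y+x$, and continuity
forces $y^*=\infty$.  This proves (ii).

If $G(a,b)\le y$, then $a,b\le y$ and $H(a,b,y,y)=\lambda(G(G(a,b),y)+y)$.  The
tree that pairs each of $a$ and $b$ with a copy of $y$ weighs
$\lambda(G(a,y)+G(b,y))$.  This proves (iii).

{\it Sufficiency.}  The rule $K\max$ is an admissible power rule.  Let $G$
satisfy (i)--(iii), and put $K=2\lambda$ and $L(x,y)=\lambda(x+y)$.  By (ii), $G$
grows at rate at least $\lambda\ge1$ in its larger argument, so $G\ge L$.  By
Theorem~\ref{six}, it suffices to prove $5$-optimality.

For three weights, let $a,b\le c$, with $a$ and $b$ in either order, and put
$z=G(a,b)$.  We need $G(z,c)\le G(G(a,c),b)$.  If $z\le c$, then (iii) and the
growth rate give
$$G(z,c)\le G(b,c)+\bigl(G(a,c)-c\bigr)\le G(b,G(a,c)).$$
For $\max(a,b)\le c\le z$, the left side is $\lambda(z+c)$, and the right side
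grows in $c$ at rate at least $\lambda^2$.  It thus suffices to take
$c=\max(a,b)$.  If $c=b$, the two sides agree.  If $c=a$, then
$$G(Ka,b)\ge z+\lambda(K-1)a\ge\lambda(z+a),$$
because $(\lambda-1)z\le(\lambda-1)Ka=\lambda(K-2)a$.

Now take a smallest counterexample, with $n\in\{4,5\}$, and apply
Lemma~\ref{chains}.  Put $z=G(w_1,w_2)$.  The first two merges of the algorithm
turn $w_1,\ldots,w_4$ into
$$P=\max(z,w_4),\qquad Q=G(\min(z,w_4),w_3).$$
Each of $U$ and $V$ is at least $z$ and at least $w_4$, so $P\le x_4$.  One of them
is at most $Kw_3$, so $w_3$ and $w_4$ are near.  If $z\ge w_3$, then
$$P+Q\le z+\lambda(w_3+w_4)\le U+V,$$
since $U\ge z+\lambda(w_j-w_2)$ and $V\ge\lambda(w_2+w_k)$.  If $z<w_3$, then
(iii) gives
$$P+Q=w_4+G(z,w_3)\le w_4-w_3+G(w_1,w_3)+G(w_2,w_3)\le U+V.$$
In both cases $P+Q\le x_4+y_4$, and therefore also
$\lambda P+Q\le\lambda x_4+y_4$.

We have $w_4\le Kw_3\le Kh_3$ and, if $n=5$, $w_5<y_4\le Kw_4\le Kh_4$.  No gap
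exceeds $3$, so all merges after the second are of near pairs.  Using
Lemma~\ref{nearchains}, we obtain $H(\w)=L(P,Q)\le t_4$ if $n=4$, and
$$H(\w)=H_L(P,Q,w_5)\le L(L(P,w_5),Q)\le L(L(x_4,w_5),y_4)=t_5$$
if $n=5$.  Either is a contradiction.
\end{IEEEproof}

To see what these rules are, write $G(x,y)=\lambda(y+\psi(x,y))$ for $x\le y$.
Then $G$ is a scale-invariant rule satisfying (i) and (ii) exactly when $\psi$ is
homogeneous of degree one, is nondecreasing in both arguments, and equals $x$ for
$x\ge y/(2\lambda)$.  In words, an item much lighter than its sibling may be
charged as though it were heavier.  For $a\le b$ and $z=G(a,b)\le y$, condition
(iii) becomes
$$\lambda\psi(z,y)\le(\lambda-1)y+\lambda\psi(a,y)+\lambda\psi(b,y).$$
This always holds when $\psi(z,y)=z$, since $\lambda z\le(\lambda-1)y+z$ and
$z=\lambda(b+\psi(a,b))\le\lambda(\psi(b,y)+\psi(a,y))$.  Otherwise its left side
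is at most $y/2$.  Hence, for $\lambda\ge\frac32$, {\it every} such $\psi$ gives
an optimal rule, and these rules form an infinite-dimensional family.

For any $\lambda\ge1$, we can take $\psi(x,y)=\max(x,\kappa y)$ with
$0<\kappa\le1/(2\lambda)$, since then $\psi(z,y)$ is either $z$ or
$\kappa y\le\psi(a,y)$.  Thus
$$G(x,y)=\max\bigl(\lambda(x+y),\ \mu\max(x,y)\bigr),\qquad
\lambda<\mu\le\lambda+\tfrac12,$$
is optimal.  It is the larger of an exponential rule and a maximal redundancy
rule.  For maximization, a modification on distant pairs has a precedent in the
rule $\max(2\sqrt{xy},x,y)$ of geometric Huffman coding~\cite{BoMa}.

Among the rules $G$ of Theorem~\ref{list}, only $\lambda(x+y)$ is medial, because
equality in (\ref{slope}) makes $G(x,y)-\lambda y$ constant in $y$.  The others
are therefore neither quasilinear nor Huffman algebras in Knuth's sense.  They
also give different codes.  On $(a,b,c,c)$ with $a\le b<c$, the lengths are
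$(2,2,2,2)$ if $c<G(a,b)$ and $(3,3,2,1)$ if $c>G(a,b)$.  As $G(a,b)>b$, the
codes produced determine $G$.

\section{Rules without scale invariance}
\label{noscale}

Without scale invariance, an optimal rule can fail to be medial on every
interval, and the number of weights needed to refute optimality is unbounded.
The first part of the next theorem uses a majorization argument of the kind
applied to Huffman trees in \cite{GlKa,Park}.

\begin{theorem}
\label{general}
For minimization, the following hold.
\begin{enumerate}
\item[(a)] If $g:(0,\infty)\to(0,\infty)$ is concave and $g(t)-t$ is
nondecreasing, then $F(x,y)=g(x+y)$ is optimal.  If $g$ is strictly concave,
(\ref{medial}) fails on $(x,x,y,y)$ for all $x\ne y$.
\item[(b)] For every $N$, some rule on a finite totally ordered set is
$N$-optimal but not optimal.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) For $a,b\le c$ we have $g(a+b)+c\le g(a+c)+b$, which gives $3$-optimality.
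Apply Lemma~\ref{chains} to a smallest counterexample, and let $\Psi(u,v)$ be
the optimal weight for $(u,v,w_5,\ldots,w_n)$.  The weight of each tree is concave
and nondecreasing in its leaves, so $\Psi$ is concave, nondecreasing, and
symmetric.  Put $P=g(w_1+w_2)$ and $Q=g(w_3+w_4)$.  Then $P\le\min(U,V)$, and
$P+Q\le U+V$ by concavity.  The point $(U,V)$ is a convex combination of
$(P,U+V-P)$ and its transpose, so
$$\Psi(P,Q)\le\Psi(P,U+V-P)\le\Psi(U,V)=t_n.$$
Leaves $1$ and $2$ are thus siblings in an optimal tree, a contradiction.  The
last assertion follows from $g(2x)+g(2y)<2g(x+y)$.

(b) Fix $k\ge1$ with $n=2k+4>N$, and let $L(x,y)=\lambda(x+y)$.  Choose leaves
$a_1<a_2<a_3<a_4$, and put $\alpha_1=L(a_1,a_3)$ and $\beta_1=L(a_2,a_4)$.  For
$j=1,\ldots,k$, choose leaves $\alpha_j'<\alpha_j$ and $\beta_j'>\beta_j$, and put
$\alpha_{j+1}=L(\alpha_j,\alpha_j')$ and $\beta_{j+1}=L(\beta_j,\beta_j')$.  Then
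$\alpha_j<\beta_j$ for all $j$.  Joining the two chains gives a tree $T^*$ with
$n$ leaves and weight $\tau=L(\alpha_{k+1},\beta_{k+1})$.

Say that the $a_i$ have level $0$ and that the $\alpha$'s and $\beta$'s with
subscript $j$ have level $j$.  Take $\lambda$ close to $2$ and each leaf of level
$j$ close to $4^j$, so close that lower levels are lighter than higher ones
however the items within each level are paired.  All these conditions are open,
so we may take $\lambda$ and the $n$ leaf weights to be algebraically independent
over the rationals.

Let $\W_0$ be the set of $L$-weights less than $\tau$ of trees whose leaves are
drawn, with repetition, from these $n$ numbers.  It is finite, since $\lambda>1$.
On $\W=\W_0\cup\{\tau,\infty\}$, define
$$F(x,y)=\begin{cases}
L(x,y)&\mbox{if }L(x,y)<\tau,\\
\tau&\mbox{if }\{x,y\}=\{\alpha_{k+1},\beta_{k+1}\},\\
\infty&\mbox{otherwise.}
\end{cases}$$
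This is a rule, because $L$ is strictly increasing.

A {\it pruning} of a tree is obtained by collapsing any number of subtrees into
leaves of the same weight.  Suppose a tree with leaves in $\W_0$ has $L$-weight
$\alpha_{k+1}$, and expand each leaf into a tree that produces it.  By algebraic
independence, the result has the same leaves at the same depths as the chain
ending in $\alpha_{k+1}$.  A chain is determined by these data, so the given tree
is a pruning of that chain.  The same holds for $\beta_{k+1}$.  Thus the trees
with two or more leaves and $F$-weight $\tau$ are exactly the prunings of $T^*$
with two or more leaves.

If an input has a tree of $F$-weight less than $\tau$, the algorithm runs as it
does for $L$ and is optimal.  If all trees weigh $\infty$, it is also optimal.
The remaining inputs with two or more weights are the leaves of prunings of
$T^*$.  A pruning other than $T^*$ has lost at least one of the two bottom pairs.
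It therefore pairs every level in sorted order, and the algorithm finds it.  On
the $n$ leaves of $T^*$, however, the algorithm merges $a_1$ with $a_2$.  Its tree
is then not a pruning of $T^*$, but has the same leaf depths and hence $L$-weight
$\tau$.  Its $F$-weight is therefore $\infty$.  So $F$ is $(n-1)$-optimal but not
$n$-optimal.
\end{IEEEproof}

Part (b) also gives step-function rules on $(0,\infty)$: replace $\infty$ with a
real number above $\tau$, and round each argument to $\W$ by a nondecreasing map
fixing $\W$.  It shows as well that no finite list of first-order axioms in $\le$
and $F$, such as Knuth's, is both necessary and sufficient for optimality in
minimization.  Indeed, $n$-optimality is a first-order sentence, so by compactness
such a list would follow from $N$-optimality for some $N$.

\section{Minimization of additive penalties}
\label{add}

So far the rule has defined the objective.  One can instead fix a penalty
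$\sum_if(w_i,l_i)$ and ask whether any greedy merging method minimizes it.  A {\it
priority algorithm} is given by an arbitrary total order on all trees with
positive leaf weights, and repeatedly joins the two least trees present.  This
allows, for example, the lexicographically ordered vector weights of
\cite{Knut,Baer}.

For $l\ge1$, let $\Delta_l(w)=f(w,l+1)-f(w,l)$.  We assume that each $\Delta_l$
is an increasing bijection of $(0,\infty)$.  We also assume that
$2\Delta_2(w)>\Delta_1(w)$ for all $w$, which says that four equal weights
strictly prefer the fixed-length code to the unary code.

\begin{theorem}
\label{additive}
Under these two assumptions, the following are equivalent:
\begin{enumerate}
\item[(a)] Some priority algorithm minimizes the penalty on every input of two or
more positive weights.
\item[(b)] Every such input has an optimal tree in which each subtree with two or
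more leaves is optimal for its own leaves.
\item[(c)] $\Delta_l=\lambda^{l-1}\Delta_1$ for all $l$ and some constant
$\lambda>\frac12$.
\end{enumerate}
If these hold and optimal codes are unchanged by scaling the input, then
$\Delta_1(w)$ is proportional to $w^s$ for some $s>0$.
\end{theorem}

\begin{IEEEproof}
Under (c), exponential Huffman coding on the weights $\Delta_1(w_i)$ is optimal,
or ordinary Huffman coding if $\lambda=1$.  So (c) implies (a).  The merges within
a subtree built by a priority algorithm form a run of that algorithm on the
subtree's leaves, so (a) implies (b).

Assume (b), and call $f(w,l+k)$ the {\it $k$th shift} of $f$.  If a sufficiently
large weight is added to an input, it has length $1$ in every tree optimal for the
$k$th shift, because $\Delta_{k+1}$ is unbounded.  The other leaves then form a
subtree optimal for shift $k+1$.  By adding $k$ such weights in succession and
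applying (b), we see that every input has a tree optimal for both shift $0$ and
shift $k$.

Define $F_l(a,b)=\Delta_l^{-1}(\Delta_{l+1}(a)+\Delta_{l+1}(b))$.  On $(a,b,c,c)$
with $a\le b\le c$, the candidates for optimal lengths are $(2,2,2,2)$ and
$(3,3,2,1)$.  Under shift $l-1$, the first is strictly better if $c<F_l(a,b)$, and
the second is strictly better if $c>F_l(a,b)$.  So no $c>b$ lies strictly between
$F_1(a,b)$ and $F_l(a,b)$.  Hence $F_l=F_1$ on the open set where
$F_1(a,b)>\max(a,b)$, and this set contains the diagonal by assumption.

Let $D(w)=F_1(w,w)$, so that $\Delta_l(D(w))=2\Delta_{l+1}(w)$ for all $l\ge1$.
In a neighborhood of the diagonal,
\begin{equation}
D^{-1}(F_1(a,b))=\Delta_{l+1}^{-1}
\Bigl(\frac{\Delta_{l+1}(a)+\Delta_{l+1}(b)}2\Bigr). \label{mean}
\end{equation}
Taking $l=1$ and $l=2$ shows that the map $\Delta_2(w)\mapsto\Delta_3(w)$ locally
preserves midpoints.  It is therefore affine and, as an increasing bijection of
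$(0,\infty)$, linear.  Write $\Delta_3=\lambda\Delta_2$.  Then
$\Delta_2(D(w))=2\lambda\Delta_2(w)=\lambda\Delta_1(D(w))$, and $D$ is onto, so
$\Delta_2=\lambda\Delta_1$.  The identity $2\Delta_{l+1}(w)=\Delta_l(D(w))$ now
gives (c) by induction.

If optimal codes are unchanged by scaling, the threshold $F_1$ is homogeneous near
the diagonal, and so is the mean (\ref{mean}).  The same midpoint argument gives
$\Delta_1(tw)=\alpha(t)\Delta_1(w)$.  The function $\alpha$ is increasing and
multiplicative, hence equal to $t^s$ for some $s>0$.
\end{IEEEproof}

In the scale-invariant case, the penalty is thus equivalent to
$d^{-1}\log_2\sum_iw_i^s2^{dl_i}$ with $d>-1$ and $s>0$, or to its form at $d=0$,
namely $\sum_iw_i^sl_i$.  These are again the two parameters of \cite{Baer}.

\section{Conclusion}
\label{conclusion}

For scale-invariant rules and the root-weight objective, optimality of the
Huffman-like algorithm is decided by inputs of at most six weights.  When $K>1$,
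it forces the two-parameter family on near pairs, so that the rule there comes
from a medial one although no algebraic law was assumed.  On distant pairs other
behavior is possible, and for minimization Theorem~\ref{list} describes all of it.
Among the additive penalties of Section~\ref{add}, greedy merging solves only the
linear and exponential ones.

Several questions remain.  For maximization, Theorem~\ref{six} gives a necessary
and sufficient condition, but not a description as explicit as
Theorem~\ref{list}.  Parker's framework also admits tree costs such as the sum of
all internal weights, and the rules optimal for those costs are not classified
here.  Finally, the real-valued examples obtained from Theorem~\ref{general}(b)
are discontinuous, and we do not know whether a finite test exists for
continuous, strictly increasing rules that are not scale invariant.

\end{document}
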